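# On uniform convergence rates for projection pursuit regression: sums of ridge functions obey the dimensionality reduction principle in the supremum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $k$ smooth ridge functions of $d$ variables is a shallow neural network with learned activation functions. It is a classical fact that such a sum can be estimated in mean square at essentially the rate of a function of one variable. In the supremum norm, the corresponding result has required non-degeneracy conditions on the directions which force $k\le d$. In this work we remove all such conditions. For sums of $k$ functions of Hölder smoothness $\beta$, each depending on $r$ unknown linear forms, we prove that the minimax rate for the $\nu$-th derivative in the supremum norm is $(\log n/n)^{(\beta-\nu)/(2\beta+r)}$. Moreover, for Gaussian inputs we determine the dependence on $k$ and $d$. If $r=1$, $d\ge4$, and $n$ exceeds a polynomial in $kd$, then the minimax risk on a fixed ball is of order $(k^2d\log n/n)^{(\beta-\nu)/(2\beta+1)}$, with constants independent of $k$ and $d$. For $r\ge2$ we obtain the analogous result up to logarithmic factors. The main tool is an interpolation inequality whose constant, in the Gaussian case, depends neither on $d$ nor on the directions.

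**Contents**

1. Introduction
2. Upper bounds for uniform norms of ridge sums using mean square norms
3. Upper bounds for minimax risks using pairwise estimators
4. Lower bounds for minimax risks using thin ridges

## 1 Introduction

Neural networks are usually trained and analyzed by means of average errors. Many of their uses, such as maximizing a learned reward or evaluating a model at adversarially chosen inputs, require accuracy at every point of a domain. It is therefore important to know which structural assumptions overcome the curse of dimensionality for the worst-case error. We first review what is known.

Stone [19] showed that the $\nu$-th derivatives of a $\beta$-smooth function of $d$ variables can be estimated uniformly from $n$ noisy samples at the rate $(\log n/n)^{(\beta-\nu)/(2\beta+d)}$, and no faster. He asked whether additive or ridge structure allows $d$ to be replaced by the dimension of the components, and he later proposed this as a heuristic *dimensionality reduction principle* [20]. A central test case is the projection pursuit model $f(x)=\sum_{j=1}^kg_j(\langle u_j,x\rangle)$ of Friedman & Stuetzle [11], in which both the functions $g_j$ and the directions $u_j$ are unknown. For the mean squared error, Chen [6] confirmed the principle for separated directions. Györfi et al. [13, Chapter 22] confirmed it for arbitrary directions up to a logarithm. Bauer & Kohler [1] and Schmidt-Hieber [18] obtained extensions using deep networks.

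Less is known in the supremum norm. The closest result is due to Goldenshluger & Lepski [12]. In the white noise model, they attain the reduced rate for sums of functions of several linear forms, adaptively in the smoothness. They assume that all the forms together make up a $d\times d$ matrix whose determinant is bounded away from zero. Lepski & Serdyukova [16] treat pointwise estimation of a single ridge function. For networks with a known activation function, uniform guarantees follow from parameter recovery, again under non-degeneracy conditions (see Zhong et al. [24]). Ding et al. [7] study uniform rates for smooth deep networks through interpolation inequalities.

Structure that helps in mean square need not help equally in the supremum norm. Uniform rates for composite functions still depend on $d$ (Juditsky et al. [14]). Polynomially many samples do not suffice for the uniform recovery of deep rectified linear unit networks (Berner et al. [2]), or of norm-bounded shallow ones of unbounded width (Dong & Ma [8]).

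To our knowledge, it has remained open whether the principle holds in the supremum norm for unrestricted projection pursuit. The obstacle is cancellation. If $k>d$, or if directions nearly coincide, the individual terms cannot be stably recovered from their sum. We show that the principle holds nevertheless, in the following framework.

**Setting 1.1.** Let $d,k,r\in\mathbb N$, $\beta\in(0,\infty)$, $\nu\in\mathbb N_0$ satisfy $r\le d$ and $\nu<\beta$, and write $\beta=q+\theta$ with $q\in\mathbb N_0$, $\theta\in(0,1]$. Let $|\cdot|$ be the Euclidean norm, and measure derivatives in the operator norm of multilinear forms. For $g\in C^q(\mathbb R^r)$ let
$$[g]_\beta=\sup_{y\ne y'}\frac{\|D^qg(y)-D^qg(y')\|}{|y-y'|^\theta},\qquad \|g\|_\beta=[g]_\beta+\max_{0\le i\le q}\sup_y\|D^ig(y)\|.$$
Let $\mathcal A=\{A\in\mathbb R^{r\times d}:AA^\top=I\}$ and
$$\mathcal F=\Big\{x\mapsto\sum_{j=1}^kg_j(A_jx)\;:\;A_j\in\mathcal A,\ \sum_{j=1}^k\|g_j\|_\beta\le1\Big\}.$$
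For compact $\Omega\subseteq\mathbb R^d$ let $|f|_\Omega=\sup_{z\in\Omega,\,|v|=1}|\partial_v^\nu f(z)|$. Given a probability measure $P$ on $\mathbb R^d$ and $f\in\mathcal F$, we observe $(X_i,Y_i)_{i\le n}$, where $Y_i=f(X_i)+\xi_i$ and the variables $X_i\sim P$, $\xi_i\sim N(0,1)$ are independent. Let
$$\mathcal R_n(P,\Omega)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,|\hat f-f|_\Omega,$$
where the infimum runs over all estimators with values in $C^\nu(\mathbb R^d)$.

**Theorem 1.2.** *Assume Setting 1.1, let $\Omega\subseteq\mathbb R^d$ be compact with non-empty interior, and let $\varrho\in(0,1]$. Let $\mathcal P$ be the set of probability measures $P$ which satisfy $P(E)\ge\varrho\operatorname{vol}(E)$ for all Borel sets $E\subseteq\{x:\operatorname{dist}(x,\Omega)\le\varrho\}$. Then there exist $c,C\in(0,\infty)$ such that for all $P\in\mathcal P$, $n\ge3$ it holds that*
$$c\Big(\frac{\log n}{n}\Big)^{\frac{\beta-\nu}{2\beta+r}}\le\mathcal R_n(P,\Omega)\le C\Big(\frac{\log n}{n}\Big)^{\frac{\beta-\nu}{2\beta+r}}.$$
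*If $\beta>r/2$, then a single estimator attains the upper bound for all $P\in\mathcal P$.*

Theorem 1.2 follows from Theorem 3.3 in Subsection 3.2 and Proposition 4.1 in Subsection 4.1. The number $k$ is the width of the model, and $r$ is the number of linear forms that each term reads. Projection pursuit is the case $r=1$. The matrices $A_j$ are unknown and may be arbitrarily close to one another, and $k$ may exceed $d$.

The constant $C$ which our proof gives in Theorem 1.2 grows at least exponentially in $k$. Our second main result identifies the true dependence on $k$ and $d$ for the standard Gaussian measure $\gamma_d$. We write $B_R=\{x\in\mathbb R^d:|x|\le R\}$, and we put $r_*=0$ if $r=1$ and $r_*=r$ if $r\ge2$.

**Theorem 1.3.** *Let $r\in\mathbb N$, $\beta,R\in(0,\infty)$. Then there exist $c,C\in(0,\infty)$ such that the following holds for all $d,k,\nu$ as in Setting 1.1.*

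*(i) For all $n\ge3$ it holds that*
$$\mathcal R_n(\gamma_d,B_R)\le C\Big(\frac{k^2d\,(\log n)^{1+r_*}}{n}\Big)^{\frac{\beta-\nu}{2\beta+r}}.$$

*(ii) If $d\ge4r$ and $n\ge(2kd)^C$, then*
$$\mathcal R_n(\gamma_d,B_R)\ge c\Big(\frac{k^2d\log n}{n}\Big)^{\frac{\beta-\nu}{2\beta+r}}.$$

Theorem 1.3 follows from Theorem 3.3 and from Theorem 4.3 in Subsection 4.2. For $r=1$ the two bounds agree in $k$, $d$, and $n$, including the logarithm. We add two comments.

First, the lower bound already holds for estimation at the single point $0$. If the directions are known, $r=1$, and $\nu=0$, then Theorem 2.6 and Lemma 3.1 provide a sample mean which estimates $f(0)$ at the rate $(k/n)^{\beta/(2\beta+1)}$. Unknown directions thus cost a multiplicative factor $kd\log n$ in the sample size. The usual entropy bounds for the mean squared error charge only an additive parametric term for them.

Second, for large $d$ a sample of polynomial size is very unlikely to meet $B_R$, so that (i) is a statement about extrapolation. A restriction on the radius is unavoidable. A ridge of unit width at distance $R\geq 1$ from the origin is hit by a sample point with probability at most $e^{-(R-1)^2/2}$.

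Both upper bounds rest on Theorem 2.6, which states that sums of ridge functions satisfy the Gagliardo–Nirenberg inequality of dimension $r$. We record a special case for networks.

**Corollary 1.4.** *For every $R\in(0,\infty)$ there exists $C\in(0,\infty)$ with the following property. Let $d,k\in\mathbb N$, let $\sigma\colon\mathbb R\to\mathbb R$ be $1$-Lipschitz, let $f(x)=\sum_{j=1}^ka_j\sigma(\langle w_j,x\rangle+b_j)$, and let $M=\sum_{j=1}^k|a_j||w_j|$. Then*
$$\sup_{z\in B_R}|f(z)|\le C\Big(\big(kM\|f\|_{L^2(\gamma_d)}^2\big)^{1/3}+\sqrt k\,\|f\|_{L^2(\gamma_d)}\Big).$$

This is Theorem 2.6 with $\beta=r=1$, $\nu=0$, optimized over $h$. The two sides are comparable for $f(x)=k^{-2}\sum_{j\le k}\max\{1-k|x_j|,0\}$, which has $M=1$, $f(0)=1/k$, and $\|f\|^2_{L^2(\gamma_d)}\le2k^{-4}$.

Our results are information-theoretic. The estimators are not computationally efficient, they use the values of $\beta$, $k$, and $r$, and for $\beta\le r/2$ they use $P$. We leave open the logarithmic gap for $r\ge2$ and the lower bound for smaller $n$.

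Section 2 establishes the interpolation inequality. Section 3 converts it into estimators, and Section 4 contains the lower bounds.

## 2 Upper bounds for uniform norms of ridge sums using mean square norms

The goal of this section is Theorem 2.6 in Subsection 2.3. It builds on the bounds for smoothed derivatives in Subsection 2.2, which in the Gaussian case use the estimates in Subsection 2.1. Lemma 2.1 is the trace–rank inequality behind the bounds of Welch [23], and Lemma 2.2 applies it to each Hermite degree. The proof of Lemma 2.3 passes through a pointwise bound for sparse exponential sums; see Erdélyi et al. [10] for univariate bounds of this kind. The product of difference operators in the proof of Lemma 2.5 is a classical device for ridge functions (cf. Buhmann & Pinkus [4]).

By a *ridge sum* we mean a function $f(x)=\sum_{j=1}^kg_j(A_jx)$ with $A_j\in\mathcal A$. Throughout, $G$ has law $\gamma_d$, and the value of $C$ may change from line to line.

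### 2.1 Gaussian averages of ridge sums

**Lemma 2.1.** *Let $y_1,\dots,y_N$ be unit vectors in a real Euclidean space and let $c_1,\dots,c_N\in\mathbb C$. Then*
$$\Big|\sum_ac_a\Big|^2\le N\sum_{a,b}c_a\overline{c_b}\,\langle y_a,y_b\rangle^2.$$

*Proof of Lemma 2.1.* Let $\Pi$ be the orthogonal projection onto the span of the $y_a$ and let $T=\sum_ac_ay_ay_a^\top$. In the Frobenius inner product we have $\langle T,\Pi\rangle=\sum_ac_a$, $\|\Pi\|_F^2\le N$, and $\|T\|_F^2=\sum_{a,b}c_a\overline{c_b}\langle y_a,y_b\rangle^2$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 2.2.** *Let $u_1,\dots,u_k\in\mathbb R^d$ be unit vectors, let $g_1,\dots,g_k\in L^2(\gamma_1)$, and let $f(x)=\sum_jg_j(\langle u_j,x\rangle)$. Then for all $h\in(0,1]$ it holds that*
$$|\mathbb Ef(hG)|\le\sqrt{k/h}\;\|f\|_{L^2(\gamma_d)}.$$

*Proof of Lemma 2.2.* Let $H_m$ be the Hermite polynomials, defined by $e^{ty-t^2/2}=\sum_mH_m(y)t^m/m!$. For unit vectors $u,u'$ this generating function gives
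$$\mathbb E\big[H_m(\langle u,G\rangle)H_l(\langle u',G\rangle)\big]=\mathbf 1_{m=l}\,m!\,\langle u,u'\rangle^m,\qquad \mathbb EH_{2p}(h\langle u,G\rangle)=\frac{(2p)!}{2^pp!}(h^2-1)^p,$$
and $\mathbb EH_{2p+1}(h\langle u,G\rangle)=0$. Expand $g_j=\sum_mc_{j,m}H_m$ in $L^2(\gamma_1)$. Then
$$\|f\|^2_{L^2(\gamma_d)}=\sum_{m\ge0}s_m,\qquad\text{where}\quad s_m=m!\sum_{i,j}c_{i,m}c_{j,m}\langle u_i,u_j\rangle^m\ge0.$$
Lemma 2.1, applied to the unit vectors $u_j^{\otimes p}$, shows that $|\sum_jc_{j,2p}|^2\le k\,s_{2p}/(2p)!$.

The density of $N(0,h^2)$ with respect to $\gamma_1$ is bounded, so we may integrate the expansions term by term. This gives
$$|\mathbb Ef(hG)|\le\sqrt k\sum_{p\ge0}(1-h^2)^p\frac{\sqrt{(2p)!}}{2^pp!}\sqrt{s_{2p}}\le\sqrt k\,\Big[\sum_{p\ge0}\binom{2p}{p}\frac{(1-h^2)^{2p}}{4^p}\Big]^{1/2}\|f\|_{L^2(\gamma_d)}.$$
The series in brackets equals $(1-(1-h^2)^2)^{-1/2}=(h^2(2-h^2))^{-1/2}\le1/h$. ∎

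**Lemma 2.3.** *Let $r\in\mathbb N$, $\beta\in(0,\infty)$. Then there exists $C$, depending only on $r$ and $\beta$, such that for every ridge sum $f$ with bounded measurable $g_j$ and all $h\in(0,1]$ it holds that*
$$|\mathbb Ef(hG)|\le C\big(kh^{-r}\log^r(2k/h)\big)^{1/2}\|f\|_{L^2(\gamma_d)}+Ch^\beta\sum_j\sup|g_j|.$$

*Proof of Lemma 2.3.* First consider $\Phi(x)=\sum_{a=1}^Nc_ae^{\mathrm i\langle\omega_a,x\rangle}$ with $\omega_a\in\mathbb R^d$. The real matrix $(e^{-|\omega_a-\omega_b|^2/4})_{a,b}$ is positive semidefinite with unit diagonal, so it is the Gram matrix of unit vectors. Moreover, $\|\Phi\|^2_{L^2(\gamma_d)}=\sum_{a,b}c_a\overline{c_b}e^{-|\omega_a-\omega_b|^2/2}$. Lemma 2.1 therefore gives
$$|\Phi(0)|\le\sqrt N\,\|\Phi\|_{L^2(\gamma_d)}.\tag{1}$$

By homogeneity we may assume that $\sum_j\sup|g_j|=1$. Define $L\ge1$ by $L^2=(8\beta+12r)\log(2k/h)$. Let $\tilde g_j$ agree with $g_j$ on $[-L,L)^r$ and be $2L$-periodic in each coordinate, and let $\tilde f(x)=\sum_j\tilde g_j(A_jx)$. The Gaussian tail bound shows that
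$$\|f-\tilde f\|_{L^2(\gamma_d)}+|\mathbb E(f-\tilde f)(hG)|\le Ce^{-L^2/4}.\tag{2}$$

Let $\rho=\sqrt{1-h^2}$ and $U(x)=\mathbb E\tilde f(\rho x+hG)$. Then $U(0)=\mathbb E\tilde f(hG)$, and Jensen's inequality gives $\|U\|_{L^2(\gamma_d)}\le\|\tilde f\|_{L^2(\gamma_d)}$. The Fourier coefficients $c_{j,m}$ of $\tilde g_j$ satisfy $|c_{j,m}|\le\sup|g_j|$, and
$$U(x)=\sum_{j=1}^k\sum_{m\in\mathbb Z^r}c_{j,m}\,e^{-\pi^2h^2|m|^2/(2L^2)}\,e^{\mathrm i\pi\rho\langle m,A_jx\rangle/L}.$$
Let $\Phi$ consist of the terms with $\max_i|m_i|\le L^2/h$. There are at most $N=k(3L^2/h)^r$ of them, and
$$\sup|U-\Phi|\le e^{-\pi^2L^2/4}\sum_{m\in\mathbb Z^r}e^{-\pi^2h^2|m|^2/(4L^2)}\le e^{-2L^2}(3L/h)^r\le Ch^{-r}e^{-L^2}.$$
Combining this with (1) and (2) yields
$$|\mathbb Ef(hG)|\le\sqrt N\,\|f\|_{L^2(\gamma_d)}+C\sqrt N\,h^{-r}e^{-L^2/4}.$$
By the choice of $L$, the last term is at most $C\sqrt k\,h^{-3r/2}e^{-L^2/8}\le Ch^\beta$. ∎

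### 2.2 Smoothed derivatives of ridge sums

**Setting 2.4.** Assume Setting 1.1 and one of the following two cases.

- **(L)** Let $\Omega,\varrho,\mathcal P$ be as in Theorem 1.2 and let $P\in\mathcal P$. Put $D=\{x:\operatorname{dist}(x,\Omega)\le\varrho\}$, $h_0=\varrho/2$, and $V(h)=h^{-r}$. Constants may depend on $\beta,r,d,k,\Omega,\varrho$, but not on $P$.
- **(G)** Put $\Omega=B_R$, $P=\gamma_d$, $D=\mathbb R^d$, $h_0=1$, and $V(h)=kh^{-r}\log^{r_*}(2k/h)$. Constants may depend only on $\beta,r,R$.

Write $\|f\|=(\int_Df^2\,dP)^{1/2}$. For a ridge sum with $g_j\in C^q(\mathbb R^r)$ let $M=\sum_j\|g_j\|_\beta$. In case (G) with $r=1$, use instead the smaller quantity $M=\sum_j[g_j]_\beta$.

**Lemma 2.5.** *Assume Setting 2.4, let $f$ be a ridge sum with $M<\infty$, and let $z\in\Omega$, $|v|=1$. Then there exists a random vector $W$ with $\sup_{A\in\mathcal A}\mathbb E|AW|^{\beta-\nu}\le C$ such that for all $h\in(0,h_0]$ it holds that*
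$$h^\nu\,|\mathbb E(\partial_v^\nu f)(z+hW)|\le C\sqrt{V(h)}\,\|f\|+Ch^\beta M.$$

*Proof of Lemma 2.5.* We first treat case (L). Let $\mu_j$ be the uniform probability measure on the centered ball of radius $\varrho/(2k)$ in $\ker A_j$, and let $T_jf(x)=\int f(x+y)\,\mu_j(dy)$. The operators $T_j$ commute, and $I-T_j$ annihilates the $j$-th term of $f$. Hence $\prod_j(I-T_j)f=0$. Writing $\mu_J$ for the convolution of the measures $\mu_j$, $j\in J$, we obtain
$$f(x)=\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}\int f(x+y)\,\mu_J(dy).\tag{3}$$

Let $W$ have a fixed smooth density $\varphi$ supported in $B_1$, and let $\chi_h(y)=h^{-d}(\partial_v^\nu\varphi)(y/h)$. Integration by parts and (3) give
$$h^\nu|\mathbb E(\partial_v^\nu f)(z+hW)|=\Big|\int f(z+y)\chi_h(y)\,dy\Big|\le\sum_{J\ne\emptyset}\Big|\int f(z+y)(\chi_h*\mu_J)(y)\,dy\Big|.$$
Each function $\chi_h*\mu_J$ is supported in $B_\varrho$ and has $L^1$-norm at most $C$. For $j\in J$, every ball of radius $h$ has $\mu_j$-measure at most $Ch^{d-r}$. Therefore $\sup|\chi_h*\mu_J|\le\sup|\chi_h*\mu_j|\le Ch^{-r}$, and the $L^2$-norm of $\chi_h*\mu_J$ is at most $Ch^{-r/2}$. The Cauchy–Schwarz inequality and $\int_Df^2\,dx\le\|f\|^2/\varrho$ complete this case.

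We now treat case (G). Write $z=te$ with $t\in[0,R]$ and $|e|=1$. Let $S=I-(1-2^{-1/2})ee^\top$ and $W=SG$. For $A\in\mathcal A$, the vector $AW$ is a centered Gaussian vector in $\mathbb R^r$ with covariance at most $I$. This gives the moment bound.

Writing $y=\langle e,x\rangle$, the density of $z+W$ with respect to $\gamma_d$ is $\sqrt2\exp(y^2/2-(y-t)^2)\le\sqrt2e^{t^2}$. Hence the function $F(x)=f(z+Sx)$ satisfies $\|F\|\le C\|f\|$.

Let $w=S^{-1}v$, $s=h/\sqrt2$, and $\rho=\sqrt{1-s^2}$, so that $|w|\le\sqrt2$. The derivatives of $F$ up to order $\nu$ grow at most polynomially. Gaussian integration by parts thus gives
$$U(x):=\mathbb E(\partial_w^\nu F)(\rho x+sG)=(|w|/s)^\nu\,\mathbb E\big[H_\nu(\langle w/|w|,G\rangle)\,F(\rho x+sG)\big].$$
By the Cauchy–Schwarz inequality, $\|U\|\le(2/h)^\nu\sqrt{\nu!}\,\|F\|\le Ch^{-\nu}\|f\|$. Next,
$$\partial_w^\nu F(x)=\sum_j(\partial^\nu_{A_jv}g_j)(A_jz+A_jSx).$$
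Since $A_jS$ has rank $r$, it follows that $U$ is a ridge sum with $k$ terms. These terms grow at most polynomially, and the $j$-th is bounded by $\|g_j\|_\beta$ whenever that norm is finite.

Finally, $h'=s/\rho$ lies in $[h/\sqrt2,h]$ and satisfies $\rho^2h'^2+s^2=h^2$. Therefore
$$\mathbb EU(h'G)=\mathbb E(\partial_w^\nu F)(hG)=\mathbb E(\partial_v^\nu f)(z+hW).$$
The claim follows by applying Lemma 2.2 (if $r=1$) or Lemma 2.3 (if $r\ge2$) to $U$ and $h'$. ∎

### 2.3 An interpolation inequality for ridge sums

**Theorem 2.6.** *Assume Setting 2.4. Then for every ridge sum $f$ with $M<\infty$ and all $h\in(0,1]$ it holds that*
$$h^\nu|f|_\Omega\le C\sqrt{V(h)}\,\|f\|+Ch^\beta M.$$

*Proof of Theorem 2.6.* Fix $z\in\Omega$ and a unit vector $v$, and let $\tau=h_0h/(q+1)$. For $y\in\mathbb R^d$ consider $\phi_j(t)=(\partial^\nu_{A_jv}g_j)(A_jz+tA_jy)$. Its derivative of order $q-\nu$ is $\theta$-Hölder continuous with constant at most $[g_j]_\beta|A_jy|^{\beta-\nu}$. Thus $\phi_j$ differs from its Taylor polynomial of degree $q-\nu$ at $0$ by at most $[g_j]_\beta|tA_jy|^{\beta-\nu}$.

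Differences of order $q+1$ annihilate this polynomial. Summing over $j$, we obtain
$$\Big|\sum_{i=0}^{q+1}(-1)^i\binom{q+1}{i}(\partial_v^\nu f)(z+i\tau y)\Big|\le C\tau^{\beta-\nu}\sum_j[g_j]_\beta|A_jy|^{\beta-\nu}.$$
Substituting the vector $W$ of Lemma 2.5 for $y$ and taking expectations gives
$$|\partial_v^\nu f(z)|\le2^{q+1}\max_{1\le i\le q+1}|\mathbb E(\partial_v^\nu f)(z+i\tau W)|+Ch^{\beta-\nu}M.$$
For these $i$ we have $h/C\le i\tau\le h_0h$ and hence $V(i\tau)\le CV(h)$. Lemma 2.5 now gives the claim. ∎

## 3 Upper bounds for minimax risks using pairwise estimators

In this section we prove Theorem 3.3, which contains the upper bounds in Theorems 1.2 and 1.3. Inserting a mean square rate into Theorem 2.6 would lose a power of $n$. We therefore use the dual form of the inequality, given by Lemma 3.1. It yields linear estimators which are valid for two systems of directions at once, and Lemma 3.2 selects among them.

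The link between such inequalities and linear estimators is classical, as is the choice of weights by minimizing worst-case bias plus standard deviation (see Donoho [9]). Selection through pairs follows Cai & Low [5], Goldenshluger & Lepski [12], and Juditsky & Nemirovski [15]. The use of medians goes back to Nemirovsky & Yudin [17].

### 3.1 Approximate representers and pairwise selection

**Lemma 3.1.** *Let $\mu$ be a measure, let $E$ be a real vector space of $\mu$-square integrable functions, let $\mathcal N$ be a seminorm on $E$, and let $a\ge0$. Let $\ell\colon E\to\mathbb R$ be linear with $|\ell(f)|\le a\|f\|_{L^2(\mu)}+\mathcal N(f)$ for all $f\in E$. Then there exists $K\in L^2(\mu)$ with $\|K\|_{L^2(\mu)}\le a$ such that $|\ell(f)-\int Kf\,d\mu|\le\mathcal N(f)$ for all $f\in E$.*

*Proof of Lemma 3.1.* On the diagonal of $L^2(\mu)\times E$, the functional $(f,f)\mapsto\ell(f)$ is dominated by the seminorm $(g,f)\mapsto a\|g\|_{L^2(\mu)}+\mathcal N(f)$. The Hahn–Banach theorem provides a dominated extension $\Lambda$ to the product. Let $K$ represent $\Lambda(\cdot,0)$. Then $\ell(f)-\int Kf\,d\mu=\Lambda(0,f)$. ∎

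**Lemma 3.2.** *Assume Setting 1.1. Let $\mathcal F=\bigcup_{a\in\mathcal I}\mathcal F_a$ with $\mathcal I$ finite, let $\mathcal L$ be a finite set of maps $\mathcal F\to\mathbb R$, let $\varepsilon>0$, and let $m,s\in\mathbb N$ with $s$ odd. Assume that for all $a,b\in\mathcal I$, $\ell\in\mathcal L$ there is a statistic $T_{a,b,\ell}$ of $m$ observations which satisfies*
$$\mathbb E|T_{a,b,\ell}-\ell(f)|\le\varepsilon\qquad\text{for all }f\in\mathcal F_a\cup\mathcal F_b.$$
*Then these statistics determine an $\mathcal F$-valued estimator $\hat f$, based on $ms$ observations, such that for all $f\in\mathcal F$ it holds that*
$$\mathbb P\Big(\max_{\ell\in\mathcal L}|\ell(\hat f)-\ell(f)|>9\varepsilon\Big)\le|\mathcal I||\mathcal L|e^{-s/8}.$$

*Proof of Lemma 3.2.* We may assume that $T_{a,b,\ell}=T_{b,a,\ell}$. Evaluate this statistic on $s$ disjoint blocks of observations, and let $\tilde T_{a,b,\ell}$ be the median. For $g\in\mathcal F_a$ put
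$$\Delta(a,g)=\max_{b\in\mathcal I,\,\ell\in\mathcal L}|\tilde T_{a,b,\ell}-\ell(g)|.$$
Let $(\hat a,\hat f)$ minimize $\Delta$ up to an error of $\varepsilon$. Since $\Delta$ depends on $g$ only through the vector $(\ell(g))_{\ell\in\mathcal L}$, this choice can be made measurably from a fixed countable list.

Let $f\in\mathcal F_a$ be the regression function. By Markov's inequality, $T_{a,b,\ell}$ has error greater than $4\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median has error greater than $4\varepsilon$ with probability at most $e^{-s/8}$. Outside an event of probability at most $|\mathcal I||\mathcal L|e^{-s/8}$ we thus have $\Delta(a,f)\le4\varepsilon$ and $\Delta(\hat a,\hat f)\le5\varepsilon$. In that case
$$|\ell(\hat f)-\ell(f)|\le|\ell(\hat f)-\tilde T_{\hat a,a,\ell}|+|\tilde T_{a,\hat a,\ell}-\ell(f)|\le9\varepsilon.\qquad∎$$

### 3.2 Upper bounds for minimax risks

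**Theorem 3.3.** *Assume Setting 2.4 and let $n\ge3$. Define $h>0$ by $h^{2\beta+r}=(\log n)/n$ in case (L) and by $h^{2\beta+r}=k^2d(\log n)^{1+r_*}/n$ in case (G). Then there exists an $\mathcal F$-valued estimator $\hat f$ such that*
$$\sup_{f\in\mathcal F}\mathbb E|\hat f-f|_\Omega\le Ch^{\beta-\nu}.$$
*In case (L) with $\beta>r/2$, the estimator can be chosen independently of $P\in\mathcal P$.*

*Proof of Theorem 3.3.* Every $f\in\mathcal F$ satisfies $\sup|f|\le1$ and $|f|_\Omega\le1$. The estimator $0$ therefore suffices whenever $h\ge1/C$, and we may assume that $h\le1$. Then $1/h\le n$ and $1/n\le h^{\beta-\nu}$, and in case (G) also $k\le n$.

*Step 1: discretization.* Let $\eta=n^{-1/\theta}$. Choose an $\eta$-net in $\mathcal A$ for the Frobenius norm, and let $\mathcal I$ be the set of $k$-tuples from this net. For $a=(A_1^\circ,\dots,A_k^\circ)\in\mathcal I$, let $\mathcal F_a$ consist of the functions which have a representation as in the definition of $\mathcal F$ with $\max_j\|A_j-A_j^\circ\|_F\le\eta$. These sets cover $\mathcal F$. Let $\mathcal L$ consist of the functionals $\ell(f)=h^\nu\partial_v^\nu f(z)$, where $(z,v)$ runs through an $\eta$-net in $\Omega\times\{|v|=1\}$.

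By the volume bound, the nets can be chosen so that $\log(|\mathcal I||\mathcal L|)\le Ckd\log n$. Let $s$ be the smallest odd integer with $s\ge8\log(n|\mathcal I||\mathcal L|)$. If $s>n$, then $h\ge1/C$ and we are done. Otherwise let $m=\lfloor n/s\rfloor$. The definitions of $h$ and $V$ then give
$$\frac{V(h)}m\le C\,V(h)\,\frac{kd\log n}{n}\le Ch^{2\beta}.\tag{4}$$

For $i\le q$, the map $(y,w)\mapsto\partial_w^ig(y)$ is $\theta$-Hölder continuous on $\mathbb R^r\times\{|w|\le1\}$ with constant $C\|g\|_\beta$. This has two consequences. First, for all $f,f'\in\mathcal F$ it holds that
$$|f-f'|_\Omega\le h^{-\nu}\max_{\ell\in\mathcal L}|\ell(f)-\ell(f')|+C/n.\tag{5}$$
Second, let $f\in\mathcal F_a$, and let $f^\circ$ be obtained by replacing each $A_j$ with $A_j^\circ$. In both cases (L) and (G) we have $\int_D|(A_j-A_j^\circ)x|^2\,dP\le C\eta^2$. Together with Jensen's inequality, this gives for all $\ell\in\mathcal L$ that
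$$\|f-f^\circ\|+|\ell(f)-\ell(f^\circ)|\le C\eta^\theta=C/n.\tag{6}$$

*Step 2: pairwise statistics.* Fix $a,b\in\mathcal I$ and $\ell\in\mathcal L$. Let $E$ be the vector space of ridge sums with the $2k$ matrices in $a$ and $b$ and with $\|g_j\|_\beta<\infty$. Let $\mathcal N(f)$ be the infimum of $\sum_j\|g_j\|_\beta$ over such representations of $f$. Theorem 2.6, applied with $2k$ terms, shows that
$$|\ell(f)|\le C\sqrt{V(h)}\,\|f\|+Ch^\beta\mathcal N(f)\qquad\text{for all }f\in E.$$
By Lemma 3.1 there exists $K$, vanishing outside $D$, such that $\|K\|\le C\sqrt{V(h)}$ and $|\ell(f)-\int Kf\,dP|\le Ch^\beta\mathcal N(f)$ on $E$.

For $f\in\mathcal F_a\cup\mathcal F_b$ we have $f^\circ\in E$ and $\mathcal N(f^\circ)\le1$. Hence (4) and (6) imply that
$$\Big|\ell(f)-\int Kf\,dP\Big|\le Ch^\beta+C\sqrt{V(h)}/n\le Ch^\beta.\tag{7}$$
The statistic $T_{a,b,\ell}=m^{-1}\sum_{i\le m}K(X_i)Y_i$ has mean $\int Kf\,dP$ and variance at most $2\|K\|^2/m\le Ch^{2\beta}$. Lemma 3.2 thus applies with $\varepsilon=Ch^\beta$, and its failure probability is at most $1/n$. By (5), the resulting estimator satisfies
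$$\mathbb E|\hat f-f|_\Omega\le Ch^{\beta-\nu}+C/n\le Ch^{\beta-\nu}.$$

*Step 3: unknown design.* Assume case (L) and $\beta>r/2$. It suffices to replace $T_{a,b,\ell}$ by a statistic which does not depend on $P$. For $w\in\mathbb R^m$ let
$$J(w)=|w|+\sup_{f\in\mathcal F_a\cup\mathcal F_b}\Big|\sum_{i\le m}w_if(X_i)-\ell(f)\Big|.$$
This quantity is continuous in $w$ and in $X_1,\dots,X_m$. Let $\hat w$ be the first point in an enumeration of $\mathbb Q^m$ with $J(\hat w)\le\inf J+h^\beta$, and put $T_{a,b,\ell}=\sum_i\hat w_iY_i$. Let $w_i^*=K(X_i)/m$. Conditioning on the $X_i$ shows for all $f\in\mathcal F_a\cup\mathcal F_b$ that
$$\mathbb E|T_{a,b,\ell}-\ell(f)|\le\mathbb EJ(\hat w)\le\mathbb EJ(w^*)+h^\beta.$$

We have $\mathbb E|w^*|\le\|K\|/\sqrt m\le Ch^\beta$. Let $N(t)$ be the $t$-covering number of $\mathcal F$ in the supremum norm on $D$. The unit ball of $\|\cdot\|_\beta$, restricted to a fixed cube in $\mathbb R^r$, has metric entropy at most $Ct^{-r/\beta}$ in the supremum norm [22, Theorem 2.7.1]. Discretizing the matrices adds at most $C\log(4/t)$. Hence $\log N(t)\le Ct^{-r/\beta}$ for $t\le2$.

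Let $\sigma_i$ be independent random signs. Given the $X_i$, the process $f\mapsto\sum_i\sigma_iw_i^*f(X_i)$ vanishes at $0\in\mathcal F$ and is sub-Gaussian for the metric $|w^*|\sup_D|f-f'|$. Symmetrization and Dudley's entropy bound [22, Lemma 2.3.1 and Corollary 2.2.8] therefore give
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_iw_i^*f(X_i)-\int Kf\,dP\Big|\le C\,\mathbb E|w^*|\int_0^2t^{-r/(2\beta)}\,dt\le Ch^\beta.$$
Together with (7), this proves that $\mathbb EJ(w^*)\le Ch^\beta$. We conclude as in Step 2. ∎

## 4 Lower bounds for minimax risks using thin ridges

This section shows that the rates of Section 3 cannot be improved, apart from the factor $(\log n)^{r_*}$. Proposition 4.1 is the classical argument of Stone [19] in dimension $r$, which we include because $P$ need not have a bounded density. Theorem 4.3 produces the factor $k^2d$. It places $k$ thin ridges through the origin, in random directions taken from Lemma 4.2. They cannot be detected, although their values at the origin add up. The proof combines the standard second moment method with a hybrid argument, which adds one ridge at a time.

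Throughout this section, $\psi\in C^\infty(\mathbb R^r)$ is a fixed function supported in the open unit ball, with $\|\psi\|_\beta\le1$ and $\lambda:=\partial_1^\nu\psi(0)>0$. One may take a small multiple of $y_1^\nu$ times a cutoff function. For $\delta\in(0,1]$ we have $\|\delta^\beta\psi(\cdot/\delta)\|_\beta\le1$.

### 4.1 Ridges with unknown positions

**Proposition 4.1.** *The lower bound in Theorem 1.2 holds.*

*Proof of Proposition 4.1.* We use the following case of [21, Theorem 2.5]. Let $N\ge2$, and let $f_0,\dots,f_N$ have mutual distances at least $2\Delta$ in a semimetric. Assume that the laws of the data satisfy $\mathrm{KL}(\mathbb P_{f_a},\mathbb P_{f_0})\le(\log N)/16$ for all $a$. Then every estimator has error at least $\Delta$ with probability at least $1/4$ under some $f_a$.

Let $A$ be the projection onto the first $r$ coordinates. Let $\delta=c_1((\log n)/n)^{1/(2\beta+r)}$ with a small constant $c_1>0$. Since $\Omega$ contains a ball, there exist $N\ge\max\{2,\delta^{-r}/C\}$ and $2N$ points $z_a\in\Omega$ whose images $Az_a$ are $2\delta$-separated. The sets $\{x:|Ax-Az_a|<\delta\}$ are disjoint, so at least $N$ of them have $P$-measure at most $1/N$. Number such points as $z_1,\dots,z_N$.

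Put $f_0=0$ and $f_a(x)=\delta^\beta\psi((Ax-Az_a)/\delta)$. These functions belong to $\mathcal F$, and their mutual distances in $|\cdot|_\Omega$ are at least $\lambda\delta^{\beta-\nu}$. Moreover,
$$\mathrm{KL}(\mathbb P_{f_a},\mathbb P_{f_0})=\frac n2\int f_a^2\,dP\le Cn\delta^{2\beta+r}=Cc_1^{2\beta+r}\log n.$$
For small $c_1$ we have $\log N\ge\frac{r}{4\beta+2r}\log n$, and the divergence is at most $(\log N)/16$. Hence $\mathcal R_n(P,\Omega)\ge\lambda\delta^{\beta-\nu}/8$. ∎

### 4.2 Ridges with unknown directions

**Lemma 4.2.** *Let $d\ge4r$ and $\delta\in(0,1/16]$. Then there exist $N\ge\frac12\delta^{-d/(8r)}$ and $A_1,\dots,A_N\in\mathcal A$ such that for all $a$ and all $b\ne a$ it holds that*
$$A_ae_1=2^{-1/2}e_1,\qquad\mathbb P(|A_aG|\le\delta)\le\delta^r,\qquad\mathbb P(|A_aG|\le\delta,\ |A_bG|\le\delta)\le\delta^{3r/2}.$$

*Proof of Lemma 4.2.* Let $p=\lfloor(d-1)/r\rfloor$, so that $p-1\ge d/r-2\ge d/(2r)$. Choose a maximal family of unit vectors $w_1,\dots,w_N\in\mathbb R^p$ with $|\langle w_a,w_b\rangle|\le1-2\delta$ for $a\ne b$. By maximality, the balls of radius $2\sqrt\delta\le\delta^{1/4}$ around the points $\pm w_a$ cover the unit sphere. Their projections onto $\mathbb R^{p-1}$ cover the unit ball of that space. Comparing volumes gives $2N\ge\delta^{-(p-1)/4}\ge\delta^{-d/(8r)}$.

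Choose $r$ disjoint blocks of $p$ coordinates among $2,\dots,d$. Let $w_a^{(i)}\in\mathbb R^d$ be the copy of $w_a$ in block $i$. Let $A_a$ have the orthonormal rows $(e_1+w_a^{(1)})/\sqrt2,\ w_a^{(2)},\dots,w_a^{(r)}$. Then $A_ae_1=2^{-1/2}e_1$ and
$$\mathbb P(|A_aG|\le\delta)\le(2\delta)^r(2\pi)^{-r/2}\le\delta^r.$$

For $a\ne b$, the matrix $A_aA_b^\top$ is diagonal with entries $t_i$ satisfying $|t_i|\le1-\delta$. The covariance matrix of $(A_aG,A_bG)$ therefore has determinant $\prod_i(1-t_i^2)\ge\delta^r$. Hence the joint probability is at most $(2\delta)^{2r}(2\pi)^{-r}\delta^{-r/2}\le\delta^{3r/2}$. ∎

**Theorem 4.3.** *Assume Setting 1.1 with $P=\gamma_d$ and $d\ge4r$. Then there exist $c,C\in(0,\infty)$, depending only on $\beta$ and $r$, such that for all $n\ge(2kd)^C$ and every real-valued statistic $T$ it holds that*
$$\sup_{f\in\mathcal F}\mathbb E\big|T-\partial_{e_1}^\nu f(0)\big|\ge c\Big(\frac{k^2d\log n}{n}\Big)^{\frac{\beta-\nu}{2\beta+r}}.$$

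*Proof of Theorem 4.3.* Put
$$\kappa=\frac1{4\beta+2r},\qquad\tau=\frac{\kappa\,d\log n}{32r},\qquad\delta=\Big(\frac{k^2\tau}{n}\Big)^{\frac1{2\beta+r}}.$$
If $C$ is large enough, then $n\ge(2kd)^C$ implies that
$$k^2\tau\le\sqrt n,\qquad n^{-\kappa}\le\frac1{16},\qquad2n^{-\kappa/4}\le\frac1{4k^2},\qquad2\tau n^{-\kappa/2}\le\frac1{4k^2}.\tag{8}$$
In particular, $\delta\le n^{-\kappa}\le1/16$. Take $A_1,\dots,A_N$ from Lemma 4.2 and let
$$\phi_a(x)=k^{-1}\delta^\beta\psi(A_ax/\delta).$$
Every sum $f=\phi_{a_1}+\dots+\phi_{a_k}$ belongs to $\mathcal F$ and satisfies
$$\partial_{e_1}^\nu f(0)=\Delta:=2^{-\nu/2}\lambda\,\delta^{\beta-\nu}.$$

Let $a_1,\dots,a_k$ be independent and uniform on $\{1,\dots,N\}$. For $0\le j\le k$, let $Q_j$ be the law of the data when the regression function is the random sum $\phi_{a_1}+\dots+\phi_{a_j}$. Consider the randomized map which draws $j$ fresh indices and adds the corresponding sum, evaluated at $X_i$, to every response $Y_i$. It sends $Q_0$ to $Q_j$ and $Q_1$ to $Q_{j+1}$. Randomized maps do not increase the total variation distance. Using also the standard comparison with the $\chi^2$-divergence (cf. [3, Chapter 4] and [21, Section 2.4] for such inequalities), we obtain
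$$\mathrm{TV}(Q_0,Q_k)\le k\,\mathrm{TV}(Q_0,Q_1)\le\frac k2\sqrt{\chi^2(Q_1,Q_0)}.\tag{9}$$

The likelihood ratio of the regression function $\phi_a$ with respect to $0$ is $\prod_i\exp(Y_i\phi_a(X_i)-\phi_a(X_i)^2/2)$. Integrating out the noise and using $e^t\le1+2|t|$ for $|t|\le1$, we find that
$$1+\chi^2(Q_1,Q_0)=\frac1{N^2}\sum_{a,b}\big(\mathbb Ee^{\phi_a(G)\phi_b(G)}\big)^n\le\frac1{N^2}\sum_{a,b}\exp\big(2n\,\mathbb E|\phi_a(G)\phi_b(G)|\big).$$
By Lemma 4.2, the quantity $n\,\mathbb E|\phi_a(G)\phi_b(G)|$ is at most $nk^{-2}\delta^{2\beta+r}=\tau$ if $a=b$. It is at most $\tau\delta^{r/2}\le\tau n^{-\kappa/2}$ if $a\ne b$. Furthermore,
$$\frac{e^{2\tau}}N\le2\,n^{\kappa d/(16r)}\,n^{-\kappa d/(8r)}\le2n^{-\kappa/4}.$$
Together with (8), these bounds give
$$\chi^2(Q_1,Q_0)\le\frac{e^{2\tau}}N+\exp\big(2\tau n^{-\kappa/2}\big)-1\le\frac1{4k^2}+\frac1{2k^2}\le\frac1{k^2}.$$

By (9) we thus have $\mathrm{TV}(Q_0,Q_k)\le1/2$. Since $|T|+|T-\Delta|\ge\Delta$, it follows that
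$$\mathbb E_{Q_0}|T|+\mathbb E_{Q_k}|T-\Delta|\ge\Delta\,\big(1-\mathrm{TV}(Q_0,Q_k)\big)\ge\Delta/2.$$
Each term on the left is at most the supremum in the statement. That supremum is therefore at least $\Delta/4$, which has the asserted order. ∎
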